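# Certifying Client Quantities in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging weights each client by the number of samples it claims to hold, and an attacker can invent both the number and the client. Known defenses ignore, trust, cap or score these claims. We prove that in high dimension the claims can be verified from one round of ordinary updates.

Suppose an attacker owns $A$ real samples and cannot read the benign updates. Our rule, FedQC, accepts every benign claim in full and limits the **sum** of all accepted malicious claims to $(1+o(1))A$. Averaging the accepted updates is then asymptotically as accurate as averaging the benign ones alone. For $N$ clients with Gaussian updates in dimension $d$, this holds when $A=o(d/\ln N)$, the benign clients can be split into many groups that each hold more data than the attacker, and the server has either a benign majority or one trusted sample. The underlying theorem covers sub-Gaussian updates with unknown covariance.

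We also prove two converses. The order $d/\ln N$ cannot be improved. With $q_0$ trusted samples and a benign fraction $\alpha\to0$ of sufficiently large clients, there is a sharp threshold at $A=dq_0/(2\ln(1/\alpha))$.

## 1 Introduction

In federated learning (FL), a server trains a model from updates that clients compute on private data. FedAvg [14] weights each update by the client's *quantity*, the size of its dataset. The server never sees the dataset. Yi et al. [20] showed that inflated quantities greatly strengthen poisoning attacks.

Existing defenses respond in four ways. Some **ignore** quantities [3, 21], which wastes the accuracy of large clients. Some **trust** that the malicious share of the total quantity is small [22]. Some **cap** large claims [7, 17], including the true ones. FedRA [20] **scores** updates and quantities jointly, but its analysis needs a benign majority and a bound on the malicious claims. None of these guarantees bounds the attacker's weight by the data it really owns.

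Such a bound is impossible against an attacker that knows the data distribution, since it can simulate any number of perfect clients. The attacker in [20], however, has only its own data. This raises the question studied here: *can the server hold an unknown coalition to its true amount of data, without penalizing anyone else?*

We answer with FedQC (federated quantity certification). Averaging benign updates keeps reducing their error. Averaging updates forged from $A$ samples cannot beat the accuracy of $A$ samples. The difficulty is that the server knows neither the true gradient nor which of the exponentially many coalitions to test. FedQC therefore has two components. A *center locator* finds the true gradient approximately. A *sequential auditor* then forces every subset of the accepted clients to be as accurate as its total claim.

Our contributions are as follows:

- We prove that FedQC accepts all benign clients and holds the malicious ones, jointly, to their actual knowledge, even when they form an overwhelming majority.
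- We prove matching lower bounds on how much data an attacker needs to defeat certification. With trusted data, the constant is sharp.
- We bound the running time, which is polynomial for $A=O(\sqrt{d/\ln N})$ at fixed accuracy, and show that certification contains sparse principal component detection.

## 2 Related Works

### 2.1 Robust Aggregation with Quantities

Against an attacker that knows the distribution, a bias proportional to the malicious fraction is unavoidable [21], and the largest benign datasets cannot be fully exploited [7]. We show that both obstacles disappear when the attacker has little data. The idea that distances between high-dimensional vectors reveal their variances appears in [10] and motivates FedRA [20].

### 2.2 Fake Clients and Fabricated Data

Mozaffari et al. [15] study, experimentally, attackers that expand a few real datasets into many fake clients. FoolsGold [12] penalizes similar updates, and FLTrust [5] compares updates with trusted data. Neither certifies quantities. Mechanism design discourages fabrication by self-interested agents [8], whereas our attacker is arbitrary.

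The closest theory is *sample amplification* [1]. From $A$ Gaussian samples one can produce $A+\Theta(A/\sqrt d)$ that fool a verifier, and amplifiers that must keep their inputs have a threshold of order $d/\log d$. That verifier knows the distribution and accepts or rejects one given dataset. Our server knows neither the distribution nor the coalition, and it must retain every benign client.

### 2.3 Techniques

Choosing from a list with a little trusted data is the semi-verified approach of [6]. Our screening program is of the kind used in [9]. Our list compression adapts predictive recursion [16] and the mixing of past posteriors [4]. Enumerating small subsets to trade time for power follows [11]. The lower bounds use the second-moment method of [2] and the information-spectrum method of [19].

## 3 Problem Definition

There are $N$ clients, and an unknown set $\mathcal H$ of them is benign. The server broadcasts a model $\mathbf w_0$, whose population gradient is $\mu\in\mathbb R^d$. Client $i$ returns an update $g_i$ and an integer quantity $q_i\ge b$. Here $b\ge1$ is the smallest claim the server admits, so $b=1$ is no restriction. A benign client returns the gradient $\nabla F_i(\mathbf w_0)$ of its empirical loss and its true quantity. The server may also hold an update $g_0$ computed from $q_0$ trusted samples.

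For a set $S$ of clients, write

$$q(S)=\sum_{i\in S}q_i,\qquad \bar g_S=\frac1{q(S)}\sum_{i\in S}q_ig_i .$$

Let $Q=q(\mathcal H)$ and $\zeta_i=g_i-\mu$. Norms are Euclidean or operator norms.

**Assumption 1 (Sub-Gaussian updates).** Given $\mu$ and the malicious reports, the errors $\zeta_i$, $i\in\mathcal H\cup\{0\}$, are independent and satisfy

$$\mathbb E\,e^{\langle v,\zeta_i\rangle}\le e^{v^\top\Sigma v/(2q_i)}\quad\text{for all }v,\qquad \operatorname{tr}\Sigma\le1,\qquad \|\Sigma\|\le 1/r .$$

The trace bound fixes the unit of length, so that $q$ samples give an error of about $q^{-1/2}$. The server knows this unit and the *effective dimension* $r$, but not $\Sigma$. It must output a set $\mathcal C$ of clients whose claims it accepts.

## 4 Threat Model

**Attacker's Objective.** The attacker seeks a large accepted quantity, the rejection of a benign client, or an inaccurate aggregate.

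**Attacker's Capability.** It chooses all reports outside $\mathcal H$. It has unlimited computing power and knows the server's rule.

**Attacker's Knowledge.** As in [20], it does not see the benign data. We measure its knowledge by the most accurate average of its reports. Let $R=b^{-1/2}$, let $\mathcal M$ be the set of malicious updates within distance $6R$ of $\mu$, and define

$$K=\operatorname{dist}(\mu,\operatorname{conv}\mathcal M)^{-2},$$

with $K=0$ if $\mathcal M$ is empty. Thus no average of these reports is more accurate than about $K$ real samples would be.

**Gaussian Model.** In our main example, $\mu\sim\mathcal N(0,I/d)$, and sample gradients are independent $\mathcal N(\mu,I/d)$ vectors, so $r=d$. The malicious reports are any randomized function of $A$ samples owned by the attacker. Lemma 2 will show that $K$ is then at most about $A+1$, where the extra sample is the value of the prior.

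## 5 No Defense Can Stop a Data-rich Attacker

The following two attacks work in the Gaussian model. Both succeed even if the server demands the raw datasets.

**Proposition 1 (Inflation).** *Let every client claim quantity $b$. Let $\theta>0$ be such that $k=(1+\theta)A/b$ is an integer with $k\le N^{1/4}$. There is an attack using a uniformly random set $S$ of $k$ clients with the following properties.*

1. *The $N\times d$ matrix with rows $\sqrt{db}\,(g_i-\mu)$ has independent $\mathcal N(0,I_N+\theta xx^\top)$ columns given $S$, where $x=\mathbf 1_S/\sqrt k$.*
2. *If $A\ge32\min(\theta,1)^2\,db/\ln N$, then the reports are within total variation distance $2/d+N^{-1/8}$ of $N$ benign reports, even when $\mu$ is revealed.*

So a rule that accepts all benign clients must also accept the inflated total $(1+\theta)A$. Once $A\ge32db/\ln N$, the attacker can pass $\lfloor N^{1/4}\rfloor$ clients of quantity $b$.

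**Proposition 2 (Cloning).** *Fix any quantities for $n$ benign clients. Let $N=Mn$ for an integer $M\ge2$, and let $\gamma\in(0,1)$. If*

$$\frac{dq_0}{2A}\le(1-\gamma)\ln M,$$

*then there is an attack under which every rule that divides a unit of weight among the clients gives the benign ones expected weight at most $8/(\gamma^2\ln M)+M^{-\gamma/2}$.*

Both propositions are proved in Appendix A.3.

## 6 Methodology

FedQC takes an upper bound $\bar K$ on $K$, an accuracy $\eta\in(0,1]$ and a confidence parameter $\delta\in(0,1/6)$. It uses the following parameters, whose constants are not optimized:

$$\ell=200\ln\frac N\delta,\quad \Lambda=\frac{10^6\bar K}{\eta^2},\quad \rho=\frac{20}{\sqrt\Lambda},\quad \kappa=\sqrt{\frac{\ell}{rb}},\quad s=\Big\lceil\frac{\Lambda^2\ell}{rb^2}\Big\rceil,\quad J=\Big\lceil\frac4\eta\Big\rceil .$$

The design starts from a property of benign clients.

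**Lemma 1.** *Under Assumption 1, with probability at least $1-2Ne^{-\ell/2}$, all weights $0\le p_i\le q_i$ on $\mathcal H$ satisfy*

$$\Big\|\sum_ip_i\zeta_i\Big\|\le\sqrt W+\kappa W,\qquad W=\sum_ip_i .$$

Lemma 1 is proved in Appendix A.4. FedQC enforces a similar inequality on all accepted clients. For a malicious set of total claim $W$, it reads $K^{-1/2}\le W^{-1/2}+O(\rho)$, which bounds $W$.

### 6.1 Center Locator

The server forms $J$ *groups* of four *cells* each and assigns every client to a uniformly random cell, independently. Steps 1–3 run separately in each group $a$.

**Step 1: Propose.** Take each nonempty set $S$ of at most $s$ clients in cell 1. Project $\bar g_S$ onto the convex hull of the cell-2 updates within distance $4R$ of $\bar g_S$, if there are any. The projections are the *candidates*.

**Step 2: Screen.** Keep a candidate $c$ if there are weights $0\le p_i\le q_i$ on cell 3, vanishing unless $\|g_i-c\|\le3R$, such that

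$$\sum_ip_i=\Lambda,\qquad \sum_ip_i(g_i-c)(g_i-c)^\top\preceq100\,I. \tag{1}$$

Fix one such weighting and call it the *panel* of $c$.

**Step 3: Compress.** Let $\nu$ be uniform on the kept candidates. For each client $i$ in cell 4, in turn, set

$$\nu\leftarrow\Big(1-\frac1N\Big)\nu+\frac1N\nu_i,\qquad \nu_i(c)\propto\nu(c)\,e^{-rq_i\|g_i-c\|^2/4},$$

where $\nu_i$ is a probability distribution. Then draw $\lceil8N\ell\rceil$ independent candidates from $\nu$ to form the list $\mathcal L_a$.

**Step 4: Select.** Each client in group $a$ is assigned a *vote*, namely the member of $\mathcal L_{a+1}$ nearest to its update, with indices taken modulo $J$. The server picks $\hat c$ in one of two ways.

- With a benign majority, it picks a vote that has more than half of all votes within distance $2\rho$.
- With trusted data and a benign fraction of at least $\alpha$, it samples $\lceil\ln(1/\delta)/\alpha\rceil$ votes uniformly and independently, and picks the one nearest to $g_0$.

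The center $c_a$ is the member of $\mathcal L_a$ nearest to $\hat c$.

### 6.2 Sequential Auditor

The audit for group $a$ takes a center $c\in\mathcal L_a$ and examines the clients *outside* that group, in non-increasing order of quantity. Let $\operatorname{med}(v)$ be a weighted median of $\langle g_j,v\rangle$ over the panel of $c$. For a set $S$, put

$$\sigma_S=\sum_{j\in S}q_j(g_j-c),\qquad v_S=\frac{\sigma_S}{\|\sigma_S\|},$$

with $v_S=0$ if $\sigma_S=0$.

The auditor keeps a weight $\omega_S$ for each nonempty set $S$ of at most $s$ clients that have passed. For the next client $i$, it computes

$$t_{i,S}=\big(\langle g_i,v_S\rangle-\operatorname{med}(v_S)-2\kappa\big)_+,\qquad \omega'_S=\omega_S\,e^{rq_it_{i,S}^2/4}.$$

Client $i$ *passes* if

$$\|g_i-c\|\le q_i^{-1/2}+2\rho\qquad\text{and}\qquad\sum_S\omega'_S\le\Big(1+\frac1N\Big)\sum_S\omega_S. \tag{2}$$

If it passes, each $\omega_S$ becomes $\omega_S'$, and each new set $S\ni i$ starts with weight $N^{-|S|}$. Otherwise nothing changes.

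Weight accumulates on directions in which the passed clients err together. A benign client's error is independent of those directions, so it passes with high probability.

> **Algorithm 1: FedQC**
> 1. Run the center locator to obtain $c_1,\dots,c_J$.
> 2. For each $a$, audit the clients outside group $a$ with center $c_a$.
> 3. Return the set $\mathcal C$ of clients that pass all $J-1$ of their audits.
>
> If a required choice does not exist, return the empty set.

## 7 Theoretical Analysis

### 7.1 Assumptions

**Assumption 2 (Limited knowledge).** $K\le\bar K$ and $b\le\bar K\le10^{-6}\eta^2rb/\ell$.

**Assumption 3 (Enough benign data).** $\sum_{i\in\mathcal H}\min(q_i,\Lambda)\ge32J\Lambda\ln(4J/\delta)$.

For fixed $\eta$ and $\delta$, this asks for a constant multiple of $\bar K$ samples that are not concentrated in a few clients. A very large client can help meet it by splitting its data among several identities.

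**Assumption 4 (Majority or trusted data).** The server knows that one of the following holds:

- $|\mathcal H|>N/2$.
- $|\mathcal H|\ge\alpha N$, and $(1-\eta)\sqrt{rq_0/(2\bar K)}\ge\sqrt{\ln(1/\alpha)}+4\sqrt{\ln(1/\delta)}$.

The lower bound $\alpha=1/N$ is always valid, so the number of malicious clients need not be estimated.

### 7.2 FedQC Certifies Quantities

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-6\delta$:*

1. *Every benign client is accepted: $\mathcal H\subseteq\mathcal C$.*
2. *The accepted malicious claims satisfy $q(\mathcal C\setminus\mathcal H)\le(1+\eta)K$.*
3. *The aggregate satisfies $\|\bar g_{\mathcal C}-\mu\|\le\|\bar g_{\mathcal H}-\mu\|+2\sqrt K/Q$.*

*FedQC solves $N^{O(s)}$ convex programs of polynomial size and performs $N^{O(s)}\operatorname{poly}(d,\ell)$ further operations.*

Theorem 1 is proved in Appendix A.1. It needs no prior on $\mu$, and its bounds involve the actual knowledge $K$ rather than $\bar K$. The next lemma relates $K$ to the attacker's data.

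**Lemma 2.** *In the Gaussian model, suppose $\max\{b,(1+\eta)(A+1)\}\le\bar K\le10^{-6}\eta^2db/\ell$. Then every attack has $K\le(1+\eta)(A+1)$ with probability at least $1-\delta$.*

**Corollary 1.** *In the Gaussian model, let $A\to\infty$ with*

$$b\le A,\qquad A\ln N=o(db),\qquad A=o\Big(\sum_{i\in\mathcal H}\min(q_i,A)\Big).$$

*Suppose one of the following holds:*

- *The benign clients form a majority.*
- *$q_0\ge b$.*
- *The benign fraction is at least $\alpha\to0$, and $A\le(1-\gamma)\,dq_0/(2\ln(1/\alpha))$ for a fixed $\gamma>0$.*

*Then, for suitable parameters and with probability tending to one,*

$$\mathcal H\subseteq\mathcal C,\qquad q(\mathcal C\setminus\mathcal H)\le(1+o(1))A,\qquad\|\bar g_{\mathcal C}-\mu\|\le\frac{1+o(1)}{\sqrt Q}.$$

**Remark 1 (Optimality).** In the range $N\ge k^4$, Proposition 1 shows that the bound $\eta^2rb/\ln N$ in Assumption 2 has the right order. Proposition 2 shows that the threshold $dq_0/(2\ln(1/\alpha))$ is sharp under the displayed hypotheses. Just below it, the benign clients receive a $1-o(1)$ share of the weight. Just above it, they receive an $o(1)$ share under every rule.

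**Remark 2 (Running time).** For fixed $\eta$ and $\delta$, we have $s=O(1+\bar K^2\ln N/(rb^2))$. The running time is therefore polynomial when $\bar K=O(b\sqrt{r/\ln N})$. By Proposition 1, any certifier with inflation below $1+\theta$ detects a $k$-sparse principal component from $d$ samples. For $\sqrt d\ll k\ll d$, the sparse PCA algorithms of [11] take time $\exp(\tilde O(k^2/d))$, which is our exponent with $k\asymp A/b$. That paper gives low-degree evidence, for randomly signed spikes, that this time is necessary. We do not prove a computational lower bound.

Certification is needed only once. In later rounds the attacker may learn everything.

**Corollary 2.** *Suppose the assumptions and conclusions of Theorem 1 hold. Let $\hat F=Q^{-1}\sum_{i\in\mathcal H}q_iF_i$ be $L_F$-smooth. Suppose the quantity-weighted covariance of the benign gradients has norm at most a known $\lambda$ at every model. Then, against an omniscient attacker, $T$ rounds of robust gradient descent on $\mathcal C$ give*

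$$\min_{t<T}\|\nabla\hat F(\mathbf w_t)\|^2\le\frac{2L_F(\hat F(\mathbf w_0)-\inf\hat F)}{T}+O\Big(\frac{\lambda\bar K}{Q}\Big).$$

The residual depends on the attacker's share of the data, whatever its share of the identities. The corollaries are proved in Appendix A.2, and Lemma 2 in Appendix A.4.

## 8 Conclusion

Self-reported quantities can be certified from the updates themselves. Below an explicit threshold, a coalition is credited with essentially no more data than it has, and benign clients lose nothing. Above it, certification is impossible.

These results are theoretical, and the constants are too large for direct use. They require a common mean gradient, a known noise scale and a large effective dimension. Public information about the gradient counts toward the attacker's knowledge. Certification with persistent differences between client distributions remains open.

## A Theoretical Proofs

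### A.1 Proof of Theorem 1

Condition on $\mu$ and the malicious reports. Put $D=\bar K^{-1/2}$. The definitions and Assumption 2 give

$$\kappa\le\frac1{\sqrt\Lambda},\qquad 1\le\frac\Lambda b\le\frac r\ell,\qquad sb\le2\Lambda,\qquad\frac{\kappa}{\sqrt{sb}}\le\frac1\Lambda,\qquad\rho=\frac{\eta D}{50},\qquad D\le R. \tag{3}$$

Let $u$ be the unit vector from $\mu$ toward the nearest point of $\operatorname{conv}\mathcal M$, chosen arbitrarily if $\mathcal M$ is empty. Then

$$\langle g-\mu,u\rangle\ge K^{-1/2}\ge D\qquad\text{for all }g\in\operatorname{conv}\mathcal M. \tag{4}$$

We use two tail bounds. If $\mathbb Ee^{\langle v,Z\rangle}\le e^{v^\top\Sigma v/(2W)}$ for all $v$, then for fixed $\|v\|\le1$ and $t\ge0$,

$$\Pr[\langle Z,v\rangle>t]\le e^{-rWt^2/2},\qquad\Pr\big[\|Z\|>W^{-1/2}+t\big]\le e^{-rWt^2/2}. \tag{5}$$

The first is Chernoff's bound. The second follows from [13], which bounds by $e^{-z}$ the probability that $W\|Z\|^2>\operatorname{tr}\Sigma+2\sqrt{z\operatorname{tr}\Sigma^2}+2z\|\Sigma\|$. Both apply to $Z=\bar g_S-\mu$ with $W=q(S)$, for every fixed benign set $S$.

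In each cell, the sum of $\min(q_i/\Lambda,1)$ over its benign clients has mean at least $8\ln(4J/\delta)$. By Chernoff's bound, with probability at least $1-\delta$, every cell has benign quantity at least $\Lambda$. Fix such a partition. Assumption 3 also gives $N\ge32J$.

Call an event *negligible* if its probability is at most $\delta/10$. Note that $e^{-\ell/4}=(\delta/N)^{50}$. The failure of Lemma 1 is negligible, and the proofs below exclude six further negligible events. We bound each without conditioning on the others, and draw conclusions when none occurs. In particular, every benign average is then within $2R$ of $\mu$.

Call a kept candidate *good* if the malicious weight in its panel is less than $\Lambda/4$, and *bad* otherwise. Outside the negligible events, the following lemmas hold. They are proved in Appendices A.5–A.8.

**Lemma 3.** *A good candidate has $\|c-\mu\|\le\rho$. A bad candidate has $\|c-\mu\|>3R$ or $\langle c-\mu,u\rangle\ge D-\rho$, and hence $\|c-\mu\|\ge10\rho$.*

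**Lemma 4.** *Every list $\mathcal L_a$ contains a good candidate.*

**Lemma 5.** *Except with additional probability $4\delta$, every $c_a$ is good.*

**Lemma 6.** *In the audit with any good $c\in\mathcal L_a$, all benign clients outside group $a$ pass. Moreover, every set $U$ of passing clients satisfies $\|\sigma_U\|\le\sqrt{q(U)}+4\rho\,q(U)$.*

The total failure probability is at most $6\delta$. Part 1 follows from Lemmas 5 and 6.

For part 2, let $U=\mathcal C\setminus\mathcal H$. Let $U_a$ be its part outside group $a$, and put $W_a=q(U_a)$. By (2), the updates in $U_a$ lie within $R+3\rho\le6R$ of $\mu$, so they belong to $\mathcal M$. If $W_a>0$, Lemmas 3 and 6 give

$$K^{-1/2}\le\|\bar g_{U_a}-\mu\|\le W_a^{-1/2}+5\rho.$$

Since $5\rho\sqrt K\le\eta/10$, we obtain $W_a\le K/(1-\eta/5)$. Each member of $U$ lies in exactly $J-1$ of the sets $U_a$. Therefore

$$q(U)\le\frac{J}{J-1}\cdot\frac K{1-\eta/5}\le\frac{K}{(1-\eta/4)(1-\eta/5)}\le(1+\eta)K.$$

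For part 3, the same counting and $W_a\le5K/4$ give

$$\Big\|\sum_{i\in U}q_i(g_i-\mu)\Big\|\le\frac1{J-1}\sum_a\big(\sqrt{W_a}+5\rho W_a\big)\le\frac43\Big(\sqrt{\tfrac54}+\frac18\Big)\sqrt K\le2\sqrt K.$$

Add the benign sum $Q(\bar g_{\mathcal H}-\mu)$ and divide by $q(\mathcal C)\ge Q$.

Finally, there are at most $N^s$ nonempty sets of at most $s$ clients, which gives the running time. ∎

### A.2 Proofs of Corollaries 1 and 2

*Corollary 1.* Take $\bar K=(1+\eta)(A+1)$, and let $\eta$ and $\delta$ tend to zero sufficiently slowly. When $q_0\ge b$, take $\alpha=1/N$. The hypotheses and Lemma 2 then give Assumptions 2–4 with probability tending to one. They also force $d\to\infty$ and $A=o(Q)$. Hence $\|\bar g_{\mathcal H}-\mu\|\le(1+o(1))Q^{-1/2}$ by (5), and $\sqrt K/Q=o(Q^{-1/2})$. Apply Theorem 1. ∎

*Corollary 2.* We use the following result of [18]. Suppose a fraction $1-\beta\ge3/4$ of a multiset of points has empirical covariance of norm at most $\lambda$. Then a polynomial-time algorithm finds the mean of those points to within $O(\sqrt{\beta\lambda})$.

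In each round, apply it to $q_i$ copies of the update of each $i\in\mathcal C$, using the certified $q_i$. Here $\beta\le2\bar K/Q\le1/4$. The output $\hat g_t$ therefore satisfies $\|\hat g_t-\nabla\hat F(\mathbf w_t)\|^2=O(\lambda\bar K/Q)$. With $\mathbf w_{t+1}=\mathbf w_t-\hat g_t/L_F$, smoothness gives

$$2L_F\big(\hat F(\mathbf w_{t+1})-\hat F(\mathbf w_t)\big)\le-\|\nabla\hat F(\mathbf w_t)\|^2+\|\hat g_t-\nabla\hat F(\mathbf w_t)\|^2 .$$

Sum over $t<T$. ∎

### A.3 Proofs of Propositions 1 and 2

*Proposition 1.* Let $y$ be the mean of the attacker's samples. The attacker draws independent $\xi_j\sim\mathcal N(0,I/(db))$ for $j\in S$, with average $\bar\xi$, and reports $g_j=y+\xi_j-\bar\xi$. This is a form of the decorrelation in [1]. After scaling, each coordinate has covariance

$$I-\frac1k\mathbf 1\mathbf 1^\top+\frac bA\mathbf 1\mathbf 1^\top=I+\frac\theta k\mathbf 1\mathbf 1^\top$$

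across $S$, which proves part 1. The law of a Gaussian dataset given its mean does not involve $\mu$, so the attacker can also supply raw data.

Let $S'$ be an independent copy of $S$, and put $O=|S\cap S'|$. For $0\le z\le\frac14\ln N$, expanding over subsets of $S\cap S'$ gives

$$\mathbb Ee^{zO}\le\sum_j\binom kj(e^z-1)^j\Big(\frac kN\Big)^j\le e^{k^2e^z/N}\le1+2N^{-1/4}. \tag{6}$$

If $\theta\le1/2$, the second moment of the likelihood ratio is

$$\mathbb E(1-\theta^2O^2/k^2)^{-d/2}\le\mathbb Ee^{d\theta^2O/k},$$

and $d\theta^2/k\le\theta^2db/A\le\frac14\ln N$.

If $\theta>1/2$, generate the matrix by adding a common $h\sim\mathcal N(0,\theta I_d/k)$ to the rows in $S$ of a standard Gaussian matrix. By Chebyshev's inequality, except with probability $2/d$,

$$\|h\|^2\le2\theta d/k\le2db/A\le\tfrac14\ln N.$$

Given $h$, the second moment is $\mathbb Ee^{\|h\|^2O}$. In both cases, (6) and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ prove part 2. ∎

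*Proposition 2.* Arrange the clients in $M$ blocks of size $n$, and let a uniformly random block $j^*$ be benign. For each other block, the attacker independently draws a mean from the posterior of $\mu$ given its data $Y$. It then simulates the benign clients with that mean. Given $Y$, the $M$ blocks are independent and identically distributed.

Consider a second experiment in which $g_0$ is drawn from $p(g_0\mid Y)$, independently of everything else given $Y$. There $j^*$ is independent of the server's view, so the expected benign weight is $1/M$. The likelihood ratio of the true experiment to the second is $e^\iota$, where

$$\iota=\ln\frac{p(g_0\mid\mu)}{p(g_0\mid Y)}.$$

For every $t$, the true expected benign weight is thus at most $\Pr[\iota>t]+e^t/M$.

Put $P=q_0/(A+1)$. Each coordinate contributes $\frac12\ln(1+P)+\frac12(X^2-Z^2)$ to $\iota$, independently, where $X$ and $Z$ are standard normals with squared correlation $1/(1+P)$. Hence

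$$\mathbb E\iota\le\frac{dP}2\le(1-\gamma)\ln M,\qquad\operatorname{Var}\iota=\frac{dP}{1+P}\le2\ln M.$$

Take $t=(1-\gamma/2)\ln M$ and apply Chebyshev's inequality. ∎

### A.4 Proofs of Lemmas 1 and 2

*Lemma 1.* By (5), the weights $p_i=q_i\mathbf 1\{i\in S\}$ violate the bound with probability at most $e^{-|S|\ell/2}$. The sum over nonempty $S$ is at most $(1+e^{-\ell/2})^N-1\le2Ne^{-\ell/2}$. For general weights, write $p_i=\int_0^1q_i\mathbf 1\{p_i>tq_i\}\,dt$. Then apply the triangle inequality and the concavity of the square root. ∎

*Lemma 2.* Given the attacker's view, $\mu\sim\mathcal N(y,I/(d(A+1)))$, where $y$ is the posterior mean. Write $\mu-y=\chi v$, with $\chi\ge0$ and $v$ uniform on the unit sphere. Put $\epsilon=\sqrt{\ell/d}=\kappa\sqrt b$.

We use the standard bounds $\Pr[\chi_d^2\le d-2\sqrt{dt}]\le e^{-t}$ and $\Pr[v_1>\epsilon]\le e^{-d\epsilon^2/2}$. Except with probability $e^{-\ell/4}+Ne^{-\ell/2}\le\delta$, they give

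$$\chi\ge\frac{1-\epsilon}{\sqrt{A+1}},\qquad\langle g_j-y,v\rangle\le\epsilon\|g_j-y\|\quad\text{for every malicious }j.$$

For $g_j\in\mathcal M$ we have $\|g_j-y\|\le6R+\chi$, so

$$\langle\mu-g_j,v\rangle\ge(1-\epsilon)\chi-6\kappa\ge\frac{1-8\kappa\sqrt{\bar K}}{\sqrt{A+1}}\ge\frac{1-\eta/125}{\sqrt{A+1}}.$$

The same inequality holds on $\operatorname{conv}\mathcal M$, which proves the lemma. ∎

### A.5 Proof of Lemma 3

By (1) and Cauchy–Schwarz, any part of a panel with weight $W$ has its weighted mean within $10/\sqrt W$ of $c$.

If $c$ is good, apply this to the benign part, which has $W>3\Lambda/4$. Lemma 1 gives $\|c-\mu\|\le11/\sqrt W+\kappa\le\rho$.

If $c$ is bad, the mean of the malicious part is within $20/\sqrt\Lambda=\rho$ of $c$. When $\|c-\mu\|\le3R$, all updates in that part belong to $\mathcal M$. Then (4) gives $\langle c-\mu,u\rangle\ge D-\rho$. Finally, both $3R$ and $D-\rho$ exceed $10\rho$. ∎

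### A.6 Proof of Lemma 4

**An accurate candidate is proposed.** Let $S$ consist of $s$ benign clients of cell 1, or all of them if there are fewer. By (3), $q(S)\ge sb/2$. Put $y=\bar g_S$, which is independent of cell 2. By (5), each $j$ in cell 2 satisfies

$$|\langle y-\mu,g_j-\mu\rangle|\le\|g_j-\mu\|\,\kappa/\sqrt s$$

except with probability $2e^{-\ell/4}$. The union over all clients and groups is negligible.

Since $\|y-\mu\|\le2R$, the hull used for $S$ contains all benign cell-2 updates and lies within $6R$ of $\mu$. Let $g$ be the weighted mean of those benign updates, so that $\|g-\mu\|\le2/\sqrt\Lambda$. The projection $c$ satisfies $\|c-y\|\le\|g-y\|$. Expanding around $\mu$ gives

$$\|c-\mu\|^2\le\|g-\mu\|^2+2\langle y-\mu,c-g\rangle\le\frac4\Lambda+\frac{2(6R+2R)\kappa}{\sqrt s}\le\frac{20}\Lambda.$$

**It is kept.** Fix a minimal benign set $P$ in cell 3 with $q(P)\ge\Lambda$. Then $|P|\le2\Lambda/b\le2r/\ell$. Let $Z$ be the matrix with columns $\sqrt{q_i}\,\zeta_i$, $i\in P$. For each unit vector $x$, (5) gives $\Pr[\|Zx\|>2]\le e^{-r/2}$. The unit sphere has a $\frac12$-net of size at most $5^{|P|}\le e^{r/4}$. Hence $\|Z\|\le4$ except with probability $e^{-r/4}\le e^{-\ell/4}$. The union over groups is negligible.

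Choose $p_i\le q_i$ on $P$ with total $\Lambda$. These clients are within $3R$ of $c$. The matrix with columns $\sqrt{p_i}(g_i-c)$ has norm at most $4+\sqrt{20}<10$, so (1) holds. By Lemma 3, $c$ is good.

**A good candidate enters the list.** Let $G$ be the set of kept candidates within $\rho$ of $\mu$, and $G'$ the set of those at distance at least $10\rho$. By Lemma 3, these are the good and the bad candidates. Initially $\nu(G)\ge N^{-s}$.

Consider the step of a benign client $i$, and put $x=rq_i\rho^2\ge\ell$. We have $\nu_i(c)\propto\nu(c)f(c)$, where

$$f(c)=\exp\Big(\frac{rq_i}4\big(2\langle\zeta_i,c-\mu\rangle-\|c-\mu\|^2\big)\Big).$$

The candidates and the current $\nu$ are independent of $\zeta_i$. Assumption 1 therefore gives $\mathbb Ef(c)\le e^{-100x/8}$ on $G'$ and $\mathbb E[1/f(c)]\le e^{3x/8}$ on $G$. By Markov's inequality, except with probability $2e^{-x}$,

$$\sum_{G'}\nu f\le e^{-11.5x},\qquad\sum_G\nu/f\le\nu(G)e^{1.5x}.$$

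Cauchy–Schwarz then gives $\sum_G\nu f\ge\nu(G)e^{-1.5x}$. So the odds of $G$ under $\nu_i$ are at least $\nu(G)e^{10x}$. Since $e^x\ge2N$, the updated mass of $G$ is at least

$$\frac1{2N}\min\{1,\nu(G)e^{10x}\}\ge\min\Big\{\frac1{2N},\,\nu(G)e^{9x}\Big\}.$$

A malicious step multiplies $\nu(G)$ by at least $1-1/N$. By induction, the final mass is at least

$$\Big(1-\frac1N\Big)^N\min\Big\{\frac1{2N},\,N^{-s}e^{9r\rho^2\Lambda}\Big\}\ge\frac1{8N},$$

because $\rho^2\Lambda=400$ and $s\le2r/\ell$. The list then misses $G$ with probability at most $e^{-\ell}$. The failures in this step total at most $(2N+J)e^{-\ell}$, which is negligible. ∎

### A.7 Proof of Lemma 5

Define

$$\Delta_i(c)=\|g_i-c\|^2-\|\zeta_i\|^2=\|c-\mu\|^2-2\langle\zeta_i,c-\mu\rangle .$$

A benign client is independent of the list on which it votes. By (5), outside a negligible event, $|\langle\zeta_i,c-\mu\rangle|\le\kappa\|c-\mu\|$ for all benign $i$ and all $c$ in that list. Since $\kappa\le\rho$, good candidates have $\Delta_i\le3\rho^2$ and bad ones have $\Delta_i\ge80\rho^2$. Hence every benign vote is good.

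**Benign majority.** Every benign vote qualifies as $\hat c$. Any qualifying vote is within $2\rho$ of a benign vote, and so within $3\rho$ of $\mu$. It is good by Lemma 3.

**Trusted data.** At most $1/(\alpha\delta)$ votes are sampled. Except with probability $\delta$, they include a good vote $c^*$. They are independent of $\zeta_0$. Put

$$\tau_0=\sqrt{\frac{2\ln(1/\delta)}{rq_0}},\qquad\tau=\sqrt{\frac{2\ln(1/(\alpha\delta^2))}{rq_0}}.$$

Assumption 4 gives $\tau+2\tau_0\le(1-\eta)D<D-2\rho$.

For a sampled bad vote within $3R$ of $\mu$, write $c-\mu=tu+z_c$ with $z_c\perp u$ and $t\ge D-\rho$. For any other sampled bad vote, put $z_c=c-\mu$. By (5), except with probability $3\delta$,

$$\langle\zeta_0,u\rangle\le\tau_0,\qquad-\langle\zeta_0,c^*-\mu\rangle\le\tau_0\rho,\qquad\langle\zeta_0,z_c\rangle\le\tau\|z_c\|\ \text{ for all these }c.$$

Then $\Delta_0(c^*)\le(\rho+\tau_0)^2-\tau_0^2\le D^2$. A bad vote beyond $3R$ has $\Delta_0(c)\ge3D(3D-2\tau)>D^2$. A bad vote within $3R$ has

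$$\Delta_0(c)\ge(t-\tau_0)^2-\tau_0^2-\tau^2>(\rho+\tau_0)^2-\tau_0^2,$$

because $t-\tau_0>\tau+\tau_0+\rho$. Thus $\hat c$ is good.

In both cases, $\mathcal L_a$ has a member within $2\rho$ of $\hat c$. So $c_a$ is within $3\rho$ of $\mu$, and it is good. ∎

### A.8 Proof of Lemma 6

**The panel median is accurate.** For group $a$, consider all vectors $v_S$ formed from any of its candidates and any set of at most $s$ clients outside the group. There are at most $N^{2s}$ of them, and they are independent of cell 3.

Fix one such $v$. Call a benign client $j$ of cell 3 *inaccurate* if $|\langle\zeta_j,v\rangle|>\kappa$. A union bound over benign sets $P$ shows that the inaccurate clients have total quantity at least $\Lambda/4$ with probability at most

$$\sum_{P:\,q(P)\ge\Lambda/4}\ \prod_{j\in P}2e^{-rq_j\kappa^2/2}\le e^{-r\Lambda\kappa^2/16}\big(1+2e^{-\ell/4}\big)^N\le2e^{-\ell s/32}.$$

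The union over the $JN^{2s}$ choices is negligible. Outside it, more than half the weight of every good candidate's panel is benign and accurate. Therefore, for every good center and every $S$,

$$|\operatorname{med}(v_S)-\langle\mu,v_S\rangle|\le\kappa. \tag{7}$$

**Benign clients pass.** For the analysis, run an audit for every member of every list. When a benign client $i$ is examined, the state depends only on group $a$, the earlier reports and the server's coins. It is therefore independent of $\zeta_i$.

Put $\tilde t_S=(\langle\zeta_i,v_S\rangle-\kappa)_+$. Given the state, (5) yields $\Pr[\tilde t_S>z]\le e^{-\ell/2}e^{-rq_iz^2/2}$. Hence

$$\mathbb E\big[e^{rq_i\tilde t_S^2/4}-1\big]\le e^{-\ell/2}\int_0^\infty\frac{rq_iz}2e^{-rq_iz^2/4}\,dz=e^{-\ell/2}.$$

By Markov's inequality, except with probability $Ne^{-\ell/2}$,

$$\sum_S\omega_S\big(e^{rq_i\tilde t_S^2/4}-1\big)\le\frac1N\sum_S\omega_S.$$

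The union over all clients and all $J\lceil8N\ell\rceil$ audits is negligible. For a good center, (7) gives $t_{i,S}\le\tilde t_S$, so the second test in (2) holds. The first holds by Lemmas 1 and 3.

**Passing clients cannot err together.** The rest of the proof is deterministic. The initial weights of all sets sum to at most $\sum_{j\ge1}\binom NjN^{-j}\le e$. The updates increase the total by a factor of at most $(1+1/N)^N\le e$. Every final weight is therefore at most $e^2$. For each set $S$ kept by the auditor, this gives

$$\sum_{i\text{ passing after }S}q_it_{i,S}^2\le\frac4r\big(2+|S|\ln N\big)\le|S|\,b\kappa^2.$$

Let $V$ be a set of at least $|S|$ clients that pass after all of $S$. By (7) and Cauchy–Schwarz,

$$\sum_{i\in V}q_i\langle g_i-\mu,v_S\rangle\le\sum_{i\in V}q_i(t_{i,S}+3\kappa)\le\kappa\sqrt{|S|\,b\,q(V)}+3\kappa q(V)\le4\kappa q(V). \tag{8}$$

Put $B(W)=\sqrt W+4\rho W$. We prove $\|\sigma_U\|\le B(q(U))$ by induction on $|U|$. The first test in (2) covers singletons.

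For $|U|\ge2$, let $U'$ be the first $\lfloor|U|/2\rfloor$ members in audit order, and let $U''$ be the rest. Write $W'$ and $W''$ for their quantities, and $W=W'+W''$. We have $|U'|\le|U''|\le2|U'|$. Since quantities are non-increasing in audit order, $W''\le2W'$.

Partition $U'$ into $\lceil|U'|/s\rceil\le1+W'/(sb)$ sets $S_j$ of size at most $s$. The induction hypothesis and Cauchy–Schwarz give

$$\sum_j\|\sigma_{S_j}\|\le B(W')+\frac{W'}{\sqrt{sb}}.$$

Apply (8) with $V=U''$ to each $S_j$:

$$\begin{aligned}\langle\sigma_{U''},\sigma_{U'}\rangle&=W''\langle\mu-c,\sigma_{U'}\rangle+\sum_j\|\sigma_{S_j}\|\sum_{i\in U''}q_i\langle g_i-\mu,v_{S_j}\rangle\\&\le\rho W''B(W')+4\kappa W''\Big(B(W')+\frac{W'}{\sqrt{sb}}\Big)\\&\le2\rho W''B(W').\end{aligned}$$

The last step uses $4\kappa\le\rho/5$ and $4\kappa/\sqrt{sb}\le\rho^2/100$, both from (3). Consequently,

$$\begin{aligned}\|\sigma_U\|^2&\le B(W')^2+B(W'')^2+4\rho W''B(W')\\&\le W+8\rho\Big((W')^{3/2}+(W'')^{3/2}+\tfrac12W''\sqrt{W'}\Big)+16\rho^2W^2.\end{aligned}$$

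The function $(1+x)^{3/2}-1-x^{3/2}$ is concave, vanishes at $0$ and exceeds $1$ at $x=2$. It is therefore at least $x/2$ on $[0,2]$. Taking $x=W''/W'$ bounds the large parenthesis by $W^{3/2}$. Hence $\|\sigma_U\|^2\le B(W)^2$, which completes the induction. ∎
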